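# Imprecise Continuous-Time Markov Chains: Guaranteed Convergence Rates Are Unavoidably Conservative

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic imprecise continuous-time Markov chain forgets its initial state at an exponential rate, and error bounds for long time horizons rest on lower bounds for this rate. For a precise chain, the rate is the spectral gap. We prove that for imprecise chains it cannot be computed, even if there are only 13 states and the transition rates range over rational polytopes. Moreover, for all sufficiently large $n$, every algorithm that returns a guaranteed rate for chains with $n$ states underestimates the true rate of some chain by a factor greater than $2^{\sqrt n/3}$. Conversely, we give an algorithm whose loss is bounded by a factor that depends only on $n$.

## 1. Introduction

Imprecise continuous-time Markov chains describe systems whose transition rates are only known to lie in a given set (Škulj, 2015; Krak et al., 2017). Their lower expectations solve a non-linear differential equation. De Bock (2017) gave a simple test for ergodicity, that is, for the solutions to converge to constant functions. In computations one also needs to know how fast they do so.

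Erreygers and De Bock (2017) addressed this with the coefficient of ergodicity of Škulj and Hable (2013). One evaluates this coefficient over some look-ahead time and extrapolates geometrically. This yields error bounds that do not grow with the horizon, and a method for limit values. They found their guarantees to be far from the observed behaviour, and asked whether such conservatism is a defect of the methods or an unavoidable cost of guarantees.

We answer this question for the rate of convergence. Our main result is that, for $n\ge 13+8J^2$ states, no algorithm can distinguish chains with rate $5$ from chains with rate at least $5+2^{J-1}$. Hence every method that guarantees a rate is sometimes conservative by a factor that is superpolynomial in $n$, however much time it is given. In particular, the spectral gap has no effectively computable counterpart for imprecise chains. Our second result is that a factor depending only on $n$ can be achieved. Along the way, we repair a statement that Erreygers and De Bock withdrew.

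Earlier work on the speed of convergence, here and for the closely related value iteration, provides bounds: through coefficients of ergodicity, through the policy structure (Schweitzer and Federgruen, 1979), or through a joint spectral radius (Lee, 2026). Exact comparison of a joint spectral radius with a threshold is undecidable (Blondel and Tsitsiklis, 2000), but that radius can be approximated to any accuracy (Gripenberg, 1996). The undecidability of the spectral gap in quantum physics (Cubitt et al., 2015) concerns systems of growing size, whereas our state space is fixed.

The closest predecessor of our result is the undecidability of stability for piecewise affine systems (Blondel et al., 2001), and we start from the same theorem of Hooper (1966). Our operators, however, must be concave, order preserving and non-expansive. Restrictions of this kind can restore decidability, as Varonka and Watanabe (2025) show for several reachability problems. The new part of our construction is a mechanism that respects these restrictions and still turns an arbitrarily small disturbance into a very large change of rate.

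The main text contains the statements and the construction. All proofs are in the Appendix.

## 2. Mathematical preliminaries

We write $a^+:=\max\{a,0\}$, $a^-:=\max\{-a,0\}$ and $\chi(a):=\min\{a^+,1\}$. Norms and distances are taken in the maximum norm.

### 2.1 Lower transition (rate) operators

Let $\mathcal X$ be a state space with $n\ge2$ elements. For $f\in\mathbb R^{\mathcal X}$, let $\|f\|_v:=\max f-\min f$. A *lower transition rate operator* has the form

$$[\underline Qf](x)=\min_{q\in\mathcal Q_x}\sum_{y\ne x}q(y)\bigl(f(y)-f(x)\bigr),$$

where every $\mathcal Q_x$ is a non-empty compact set of non-negative vectors. We call $\underline Q$ *finitely generated* if every $\mathcal Q_x$ is a finite list of rational vectors. These lists are the input of our algorithms. Replacing the minimum by a maximum gives the conjugate operator $\overline Qf=-\underline Q(-f)$.

Let $\underline T_tf$ be the solution of $\frac{d}{dt}\underline T_tf=\underline Q\,\underline T_tf$ with $\underline T_0f=f$. The operators $\underline T_t$ form a semigroup of *lower transition operators*: they are super-additive and non-negatively homogeneous, and $\underline T_tf\ge\min f$ (De Bock, 2017). Such operators preserve order and commute with the addition of constants. They are therefore non-expansive for $\|\cdot\|_v$, and $\|\underline T_tf\|_v$ is non-increasing in $t$. We call $\underline Q$ *ergodic* if $\underline T_tf$ converges to a constant for every $f$.

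The *coefficient of ergodicity* of a lower transition operator $\underline T$ is

$$\rho(\underline T):=\max\{\|\underline Tf\|_v:0\le f\le1\}.$$

It is sub-multiplicative, and $\|\underline Tf\|_v\le\rho(\underline T)\|f\|_v$. For finitely generated $\underline Q$ and rational $t$ and $f$, one can compute $\underline T_tf$ to any accuracy (Erreygers and De Bock, 2017, Theorem 5). By maximising over a fine grid of functions $f$, one can do the same for $\rho(\underline T_t)$.

### 2.2 Piecewise linear functions and Turing machines

A function is *piecewise linear* if it is given by a finite expression in the coordinates and rational constants, using sums, rational multiples, maxima and minima. It is *homogeneous* if the expression has no non-zero constants. A *box* is a product of closed, bounded and possibly degenerate intervals with rational end points.

A configuration of a Turing machine consists of an internal state, a head position and an arbitrary two-way infinite tape. The machine is *immortal* if there is a configuration from which it never halts, and *mortal* otherwise. We use the following result.

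**Hooper's Theorem** (Hooper, 1966). *No algorithm decides whether a given Turing machine is immortal.*

## 3. The rate of convergence

**Definition 1.** The *rate of convergence* of $\underline Q$ is
$$\gamma(\underline Q):=\lim_{t\to\infty}-\frac1t\ln\rho(\underline T_t).$$

For an ergodic transition rate matrix, this is the spectral gap: the least value of $-\operatorname{Re}\lambda$ over the non-zero eigenvalues $\lambda$. In general, we have the following.

**Proposition 2.** *Let $\underline Q$ be a lower transition rate operator.*

1. *The limit in Definition 1 exists and equals $\sup_{t>0}-\frac1t\ln\rho(\underline T_t)$.*
2. *$\underline Q$ is ergodic if and only if $\gamma(\underline Q)>0$.*
3. *If $\lambda>0$ and $\int_0^\infty e^{\lambda t}\|\underline T_tf\|_v\,dt<\infty$ for every $f$, then $\gamma(\underline Q)\ge\lambda$.*

Thus every look-ahead time $t$ provides a guaranteed rate $-\frac1t\ln\rho(\underline T_t)$, and these guarantees become exact as $t\to\infty$. They are the rates that enter Proposition 9 of Erreygers and De Bock (2017), in its version for $\rho(\underline T_t)$.

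**Example 1.** Let $\mathcal X=\{0,1\}$, and let the rate of leaving $x$ range over $[\underline q_x,\overline q_x]$. If $f(0)\le f(1)$, then $\|\underline T_tf\|_v=e^{-t(\underline q_0+\overline q_1)}\|f\|_v$, and the other case is symmetric. Hence $\gamma(\underline Q)=\min\{\underline q_0+\overline q_1,\ \overline q_0+\underline q_1\}$, and every look-ahead time gives the exact rate.

Our main result shows that nothing of the kind is possible in general.

**Theorem 3.** *Fix integers $J\ge0$ and $n\ge13+8J^2$. There is an algorithm that transforms a Turing machine $M$ into an ergodic, finitely generated lower transition rate operator $\underline Q$ on $n$ states such that*

$$\gamma(\underline Q)=5\ \text{ if $M$ is immortal},\qquad \gamma(\underline Q)\ge5+2^{J-1}\ \text{ if $M$ is mortal}.$$

We say that an algorithm *guarantees the rate up to a factor $\kappa$* on $n$ states if, for every ergodic and finitely generated $\underline Q$ on $n$ states, it returns a rational number $g$ with $\gamma(\underline Q)/\kappa\le g\le\gamma(\underline Q)$.

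**Corollary 4.** *Fix $J\ge0$, $n\ge13+8J^2$ and $1\le\kappa<1+2^J/10$. Consider the ergodic, finitely generated operators on $n$ states.*

1. *No algorithm guarantees the rate up to a factor $\kappa$.*
2. *No algorithm finds, for every $\underline Q$, a rational $t>0$ with $-\frac1t\ln\rho(\underline T_t)\ge\gamma(\underline Q)/\kappa$.*
3. *Every recursively enumerable set of operators that all satisfy $\gamma<5+2^{J-1}$ omits some operator with $\gamma=5$.*

With $J=0$, the rate is uncomputable for 13 states. With $J=\lfloor\sqrt{(n-13)/8}\rfloor$, the excluded factors include $2^{\sqrt n/3}$ for all sufficiently large $n$. The third statement says that slow convergence need not have a checkable witness. Any sound system of finite certificates, whether it uses eigenfunctions, periodic solutions or bottlenecks, misses some slow chains.

## 4. Constructing the chains

Fix $J$, $n$ and $M$ as in Theorem 3.

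### 4.1 Simulating the machine

We first express immortality in terms of a differential equation. The ingredients are classical: the encoding of machines by affine maps (Moore, 1990; Koiran et al., 1994), a record of the history (Bennett, 1973), and two registers that are driven by a clock (Branicky, 1995). We need a version that is exact and piecewise linear.

**Proposition 5.** *From $M$ one can compute a non-empty finite union of boxes $G\subseteq[0,\frac12]^{10}$ and a piecewise linear map $V:\mathbb R^{10}\to\mathbb R^{10}$, with $\|V\|\le\frac12$ on $G$, that have the following property. The equation $\dot\eta=V(\eta)$ has a solution that stays in $G$ for all $t\ge0$ if and only if $M$ is immortal.*

### 4.2 An alarm and a cascade

Let $L:=2^J$, $m:=8J$ and $N:=mJ$. Let $\mu_0:=1$, and let $\mu_i:=2^{\lceil i/m\rceil}$ for $1\le i\le N$. Thus each of the values $2,4,\dots,L$ is taken by $m$ consecutive indices.

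We consider a vector $\xi\in\mathbb R^{n-1}$ with coordinates $w$, $r=(r_1,\dots,r_{10})$ and $z_0,\dots,z_N$. The remaining $n-13-N$ coordinates only serve as padding, and we denote any of them by $v$. Define

$$b:=\max\{0,w,r_1,\dots,r_{10}\},\qquad s:=\max\{0,z_0,\dots,z_N\},\qquad p:=\Bigl(\frac{s}{2L}-b\Bigr)^+ .$$

Let $\tilde V(w,r)$ be obtained from the expression for $V(r)$ by multiplying every constant by $w^+$, so that $\tilde V(w,r)=wV(r/w)$ for $w>0$. Put

$$U_k:=\max\bigl\{-w^+,\ \min\{\tilde V_k,\ (w^+-r_k^+)^+\}\bigr\},\qquad d:=\min\{b,\ \operatorname{dist}(r,w^+G)\}.$$

These functions are homogeneous and piecewise linear. From $G\subseteq[0,\frac12]^{10}$ and the bound on $V$, we obtain:

- **(P1)** $|U_k|\le w^+$, and $U_k\le0$ whenever $r_k\ge w^+$.
- **(P2)** $b-w^+\le d\le b$.
- **(P3)** If $w>0$, then $d=0$ if and only if $r/w\in G$, and in that case $U=wV(r/w)$.

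For a parameter $\epsilon\in(0,1]$, consider the system

$$
\begin{aligned}
\dot w&=Lw^--s,\\
\dot r_k&=Lr_k^--s+\epsilon U_k&&(1\le k\le10),\\
\dot z_0&=Lz_0^--z_0-p+\min\{s,b\}+\epsilon d,\\
\dot z_i&=Lz_i^-+\mu_i\bigl(\max\{0,z_0,\dots,z_{i-1}\}-z_i\bigr)-p/\mu_i&&(1\le i\le N),\\
\dot v&=-Lv.
\end{aligned}\tag{1}
$$

We abbreviate it as $\dot\xi=\Theta(\xi)$. The map $\Theta$ is Lipschitz and non-negatively homogeneous.

The system works as follows. While $s=d=0$, the ratio $r/w$ runs the machine and nothing decays. If $r/w$ leaves $G$, the *alarm* $z_0$ receives input. Once positive, the alarm sustains itself until it has driven $b$ to zero.

This does not suffice, because $z_0$ itself decays slowly. The *cascade* $z_1,\dots,z_N$ removes it. Each group of $m$ coordinates acts as a delay line, and a decaying signal leaves a suitable line at a size that is exponentially large in $m$ compared with its current size. The weak feedback $p$ then forces the signal either to cross zero or to decay faster still. Negative values disappear at rate $L$. The idea that delayed negative feedback excludes positive solutions comes from oscillation theory (Győri and Ladas, 1991).

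**Proposition 6.** *For every $\epsilon\in(0,1]$, the system (1) has the following properties.*

1. *All solutions are bounded on $[0,\infty)$.*
2. *If $M$ is immortal, then some solution has $w\equiv1$.*
3. *If $M$ is mortal, then every solution satisfies $\int_0^\infty e^{Lt/2}\|\xi(t)\|\,dt<\infty$.*

### 4.3 From the system to a rate operator

We take one state for every coordinate of $\xi$, and one reference state $o$. With a function $f$ we associate the vector $\xi$ with $\xi_x:=f(x)-f(o)$.

The terms of (1) that are not convex or not order preserving can be realised by adding a common convex function to all components of $\overline Qf$. That function is invisible in $\xi$, but making it admissible damps every coordinate. This is in the spirit of Smale's (1976) embedding of arbitrary dynamics in competitive systems. What matters here is that the damping depends on neither $M$ nor $J$.

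**Proposition 7.** *One can compute a rational $\epsilon\in(0,1]$ and a finitely generated $\underline Q$ such that, for all $f$ and all $x\ne o$,*

$$[\overline Qf](x)-[\overline Qf](o)=\Theta_x(\xi)-5\xi_x .$$

Theorem 3 follows by combining Propositions 2, 6 and 7.

## 5. Guaranteed rates that can be computed

We now turn to what can be achieved. Erreygers and De Bock (2017, Theorem 10) bound $\rho(\underline T)$ from below by

$$\underline\rho(\underline T):=\max_{A\subseteq\mathcal X}\|\underline T\,\mathbb I_A\|_v ,$$

where $\mathbb I_A$ is the indicator of $A$. They also give an upper bound. Their Proposition 11, which they withdrew, claimed that for ergodic chains this upper bound is below one for all sufficiently long products of steps $I+\delta\underline Q$ with $0<\delta\|\underline Q\|<2$. A bound with that property can be obtained from $\underline\rho$ itself.

**Proposition 8.** *Every lower transition operator satisfies $\rho(\underline T)\le\frac12\bigl(1+\underline\rho(\underline T)\bigr)$.*

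The right-hand side is below one exactly when $\rho(\underline T)$ is. By their Theorem 8, the withdrawn statement is therefore true for this bound.

**Example 2.** Their counterexample is the chain of Example 1 with $\underline q_0=\underline q_1=0$ and $\overline q_0,\overline q_1>0$. For $0<\delta\max\{\overline q_0,\overline q_1\}<1$, their upper bound for $\rho(I+\delta\underline Q)$ equals one. Proposition 8 gives $1-\frac\delta2\min\{\overline q_0,\overline q_1\}$.

Next, a chain that is slow initially cannot be arbitrarily fast asymptotically.

**Proposition 9.** *If $\tau>0$ and $\rho(\underline T_\tau)\ge\frac12$, then $\gamma(\underline Q)\le2^{8\cdot17^n}/\tau$.*

This leads to a simple method. Start from $t_0:=1/(4\|\underline Q\|)$. For $t=2t_0,4t_0,\dots$, approximate $\underline\rho(\underline T_t)$ up to an error of $\frac18$. As soon as the approximation is at most $\frac58$, return $1/(8t)$.

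**Theorem 10.** *On $n$ states, this method guarantees the rate up to a factor $2^{8\cdot17^n+4}$.*

## 6. Conclusion

For the rate of convergence of imprecise continuous-time Markov chains, guarantees necessarily entail conservatism. The factor that any algorithm must lose is finite for every $n$, but it eventually exceeds $2^{\sqrt n/3}$. This does not affect the computation of $\underline T_tf$ or its limit up to a prescribed error. It limits what can be promised in advance about the speed of convergence as that error tends to zero.

Several questions remain. Our lower and upper bounds on the unavoidable factor are far apart. We have not settled the cases of 3 to 12 states, nor the analogous question for the discrete approximations $I+\delta\underline Q$. Finally, our rate sets are general polytopes, and we do not know whether the rate is computable when every transition rate ranges over its own interval.

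## Appendix A. Proofs for Section 3

**Proof of Proposition 2.** The first statement follows from $\rho(\underline T_t)\le\rho(\underline T_h)^{\lfloor t/h\rfloor}$ for all $t,h>0$.

For the second, note that $\min\underline T_tf$ is non-decreasing and $\max\underline T_tf$ is non-increasing. Ergodicity therefore means that $\|\underline T_tf\|_v\downarrow0$ for every $f$. By Dini's theorem on $[0,1]^{\mathcal X}$, this is equivalent to $\rho(\underline T_t)\to0$, and hence to $\gamma(\underline Q)>0$.

For the third, consider the compact set of all $f$ with $\min f=0$ and $\max f=1$. For each such $f$ there is a $t\ge1$ with $\|\underline T_tf\|_v<e^{-\lambda t}$, and this inequality persists in a neighbourhood of $f$. By compactness and homogeneity, there is a $t^*$ such that every function $f$ admits a $t\in[1,t^*]$ with $\|\underline T_tf\|_v\le e^{-\lambda t}\|f\|_v$. Iterating this, and using that $\|\underline T_tf\|_v$ is non-increasing, gives $\rho(\underline T_t)\le e^{-\lambda(t-t^*)}$ for all $t$. ∎

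**Proof of Theorem 3.** Take $\epsilon$ and $\underline Q$ from Proposition 7. The function $f_t:=-\underline T_t(-f)$ solves $\dot f_t=\overline Qf_t$. Its vector of differences $f_t(x)-f_t(o)$ therefore solves $\dot\xi=\Theta(\xi)-5\xi$. By homogeneity, this vector equals $e^{-5t}\xi(t)$, where $\xi(t)$ solves (1). Every solution of (1) arises in this way, and

$$e^{-5t}\|\xi(t)\|\le\|\underline T_t(-f)\|_v\le2e^{-5t}\|\xi(t)\|.$$

By Propositions 6(1) and 2(3), $\gamma(\underline Q)\ge\lambda$ for every $\lambda\in(0,5)$. Hence $\gamma(\underline Q)\ge5$ and $\underline Q$ is ergodic. If $M$ is immortal, Proposition 6(2) gives $\gamma(\underline Q)\le5$. If $M$ is mortal, Propositions 6(3) and 2(3) give $\gamma(\underline Q)\ge5+L/2$. ∎

**Proof of Corollary 4.** We may assume that $\kappa$ is rational. Let $g_0:=(5+2^{J-1})/\kappa>5$, and let $\underline Q$ be the operator that Theorem 3 associates with $M$. In each case we decide whether $M$ is immortal, contradicting Hooper's Theorem.

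(1) The returned number is at most $5$ if $M$ is immortal, and at least $g_0$ otherwise.

(2) We have $\rho(\underline T_t)\ge e^{-5t}$ if $M$ is immortal, and $\rho(\underline T_t)\le e^{-g_0t}$ otherwise. A sufficiently accurate approximation of $\rho(\underline T_t)$ separates these cases.

(3) Suppose that the set contains every operator with $\gamma=5$. Enumerate it, and in parallel search for $t\in\mathbb N$ and an approximation that certifies $\rho(\underline T_t)<e^{-5t}$. The enumeration produces $\underline Q$ exactly when $M$ is immortal. The search succeeds exactly when $M$ is mortal. ∎

## Appendix B. Extra material and proofs for Section 4

### B.1 The simulation

**Lemma 11.** *From $M$ one can compute a finite union of boxes $D\subseteq[0,1]^4$ and piecewise linear maps $\psi,\varphi:\mathbb R^4\to[0,1]^4$ such that $\varphi(\psi(\alpha))=\alpha$ for all $\alpha\in D$. Moreover, $M$ is immortal if and only if there is an $\alpha$ with $\psi^k(\alpha)\in D$ for all $k\ge0$.*

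**Proof.** We may assume that $M$ has at least one instruction. If $\sigma$ is element number $j\in\{0,\dots,k-1\}$ of a list of length $k$, let $P_\sigma(a):=(2j+a)/(2k)$. For a given list, the intervals $I_\sigma:=P_\sigma([0,1])\subseteq[0,1]$ are pairwise disjoint.

Apply this to the tape alphabet. Every $a\in[0,1]$ then determines a sequence of symbols $\langle a\rangle$ by the rule $\langle P_\sigma a\rangle=\sigma\langle a\rangle$, where a point outside all the $I_\sigma$ is assigned some fixed sequence. Let $K$ be the set of limits $\lim_kP_{\sigma_1}\cdots P_{\sigma_k}(0)$. Every sequence equals $\langle a\rangle$ for some $a\in K$.

Identify the internal states with distinct rationals in $[0,1]$. A point $(q,a,a',h)\in[0,1]^4$ represents the configuration with state $q$, with $\langle a\rangle$ to the left of the head, read outwards, and with $\langle a'\rangle$ from the head to the right.

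List all triples $\iota=(q,\sigma,\tau)$ for which $M$ has an instruction in state $q$ on reading $\tau$. Say that this instruction writes $\tau'$ and enters $q'$. Let $D_\iota:=\{q\}\times I_\sigma\times I_\tau\times[0,1]$, and let $D$ be the union of these disjoint boxes. On $D_\iota$, define

$$\psi(q,P_\sigma a,P_\tau a',h):=\begin{cases}(q',\,P_{\tau'}P_\sigma a,\,a',\,P_\iota h)&\text{if the head moves right},\\ (q',\,a,\,P_\sigma P_{\tau'}a',\,P_\iota h)&\text{if the head moves left}.\end{cases}$$

This is an affine bijection from $D_\iota$ onto a box. The image boxes are disjoint because of their last coordinate, so $\psi$ has an inverse $\varphi$ that is affine on each of them.

To extend $\psi$ and $\varphi$ to $\mathbb R^4$, suppose that a component equals the affine function $\ell_\iota$ on the box $B_\iota$, where the boxes are disjoint. For a sufficiently large and computable $R$, the function $\chi\bigl(\max_\iota\{\ell_\iota-R\operatorname{dist}(\cdot,B_\iota)\}\bigr)$ is a piecewise linear extension of that component.

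If $\alpha\in D$, then $\psi(\alpha)$ represents the successor of the configuration that $\alpha$ represents. An orbit in $D$ thus yields an infinite run. Conversely, represent the first configuration of an infinite run by a point with $a,a'\in K$. Such a point lies in $D$ whenever an instruction applies, and $\psi$ keeps its second and third coordinates in $K$. Its orbit therefore stays in $D$. ∎

**Proof of Proposition 5.** We use a clock $c\in\mathbb R^2$ and two registers $\alpha,\beta\in\mathbb R^4$.

*The clock.* Let $\lambda(a):=\chi(a-3)-\chi(-a-3)$ and

$$\dot c_1=-\lambda(c_2),\qquad\dot c_2=\lambda(c_1).$$

With $\Lambda(a):=\int_0^a\lambda$, the convex function $\Lambda(c_1)+\Lambda(c_2)$ is conserved. Its positive level sets are closed convex curves without equilibria, and they are traversed counterclockwise. Let $A:=\{c:4\le\|c\|\le5\}$. Every solution that stays in $A$ runs along such a curve. The curve at level $\frac32$ lies in $A$, because $\Lambda(4)=\frac12$ and $\Lambda(5)=\frac32$.

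For $i=0,1,2,3$, let $(\theta_i,\nu_i)$ be $(c_1,-c_2)$, $(c_2,c_1)$, $(-c_1,c_2)$ and $(-c_2,-c_1)$, respectively. A solution in $A$ crosses the four *sides* $\{|\theta_i|\le3,\ \nu_i\ge4\}$ in cyclic order, and $\dot\theta_i=1$ on side $i$.

*The pulses.* For $g\in[0,1]$, let

$$\pi_i(c,g):=\min\{\chi(\theta_i+g)-\chi(\theta_i),\ \chi(\nu_i-3)\}.$$

For $c\in A$, this vanishes unless $c$ lies on side $i$ and $|\theta_i|<1$. There it equals $\chi(\theta_i+g)-\chi(\theta_i)$. If $g$ is constant during a crossing, the time integral of the pulse is

$$\int_{-1}^1\bigl(\chi(\theta+g)-\chi(\theta)\bigr)d\theta=g.$$

*The registers.* Applying $\pi_i$ and $\chi$ componentwise, let

$$\dot\beta=\pi_0(c,\psi(\alpha))-\pi_3(c,\chi(\beta')),\qquad \dot\alpha=-\pi_1(c,\varphi(\beta))+\pi_2(c,\chi(\beta)),\qquad\text{where }\beta':=\alpha .$$

On each side only one register moves, and its pulse depends on the clock and the other register only. If the registers equal $(\alpha,0)$ with $\alpha\in D$ before the pulse on side 0, one revolution therefore transforms them as

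$$(\alpha,0)\to(\alpha,\psi(\alpha))\to(0,\psi(\alpha))\to(\psi(\alpha),\psi(\alpha))\to(\psi(\alpha),0).$$

Every component moves monotonically during each step, so the registers stay in $[0,1]^8$.

*The set $G$.* Let $C:=(-3,-2)\times[-5,-4]$. This is a part of side 0 that the clock crosses before the pulse. Put

$$G:=\bigl((A\setminus C)\times[0,1]^8\bigr)\cup\bigl(\overline C\times D\times\{0\}\bigr),$$

which is a finite union of boxes. A solution that stays in $G$ has registers in $D\times\{0\}$ at every passage through $C$, and so yields an orbit of $\psi$ in $D$. Conversely, if the orbit of $\alpha$ stays in $D$, then the solution that starts from $c=(-\frac52,-5)$ with registers $(\alpha,0)$ stays in $G$. Lemma 11 gives the required equivalence.

Finally, all coordinates lie in $[-5,5]$ on $G$, and all speeds are at most one. The change of coordinates $a\mapsto(a+5)/20$ gives the stated bounds. ∎

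### B.2 The alarm and the cascade

Fix a solution of (1). We call a function $g\ge0$ *fast* if $\int_0^\infty e^{Lt/2}g(t)\,dt<\infty$. A maximum of finitely many $C^1$ functions is locally Lipschitz, and almost everywhere its derivative is that of any function attaining the maximum. Differential inequalities for such maxima are understood almost everywhere.

**Lemma 12.**

1. *$b$ is non-increasing, and $\dot b\le-s$ while $b>0$.*
2. *$s(t+\tau)\ge e^{-2L\tau}s(t)$ for $\tau\ge0$, and $s\le\max\{s(0),2b(0)\}$.*
3. *Every coordinate $u$ of $\xi$ satisfies $\frac{d}{dt}u^-\le-Lu^-+s+b$.*

**Proof.** (1) If $b=w>0$, then $\dot w=-s$. If $b=r_k>0$, then $r_k\ge w^+$, and (P1) gives $\dot r_k\le-s$.

(2) Suppose that $s=z_i>0$. As $p\le s$ and $1\le\mu_i\le L$, we have $\dot z_i\ge-(L+1)s\ge-2Ls$. For the upper bound, $\dot z_i\le0$ if $i\ge1$, while $\dot z_0\le-s+2b$ by (P2).

(3) If $u<0$, then (1) gives $\dot u\ge Lu^--s-b$, because $|U_k|\le b$ and $p\le s$. ∎

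**Lemma 13.** *If $b(t)>0$ for all $t\ge0$ and $M$ is mortal, then $s$ and $b$ are fast.*

**Proof.** By Lemma 12,

$$b(t)\ge\int_t^\infty s(\tau)\,d\tau\ge\frac{s(t)}{2L}.\tag{2}$$

Hence $p\equiv0$.

We claim that $z_0\le0$ at all times. Otherwise $z_0$ is positive from some time on, since $\dot z_0\ge-z_0$. From then on, $\dot z_0\ge-z_0+\min\{z_0,b\}$ and $\dot b\le-z_0$. The ratio $R:=b/z_0$ thus satisfies

$$\dot R\le-1+R(1-R)^+\le-\tfrac34,$$

which is impossible for a function that stays positive. This proves the claim.

It follows that $\dot z_0=-(L+1)z_0+\min\{s,b\}+\epsilon d$. Using $z_0\le0$ once more,

$$\int_0^\infty e^{(L+1)t}\bigl(\min\{s,b\}+\epsilon d\bigr)\,dt\le|z_0(0)|.$$

By (2), $\min\{s,b\}\ge s/(2L)$. Hence $s$ and $d$ are fast. By (P2), it remains to show that $w^+$ is fast.

If $w$ is ever non-positive, it stays so and we are done. Otherwise $w(t)=w_\infty+\int_t^\infty s$ for some $w_\infty\ge0$. If $w_\infty=0$, then $w$ is fast by Fubini's theorem.

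Suppose that $w_\infty>0$. The solution is bounded by Lemma 12. Hence $s$ and $d$ are Lipschitz in time and, being integrable, tend to zero. Take a limit point of $\xi(t)$ as $t\to\infty$. The solution that starts there consists of limit points, so it has $w\equiv w_\infty$ and $s\equiv d\equiv0$. By (P3), its ratio $\eta:=r/w_\infty$ stays in $G$. In particular $r\ge0$, and so $\dot\eta=\epsilon V(\eta)$. After rescaling time, Proposition 5 shows that $M$ is immortal, a contradiction. ∎

**Lemma 14.** *If $b(t)=0$ for some $t$, then $s$ and $b$ are fast.*

**Proof.** From that time on, $b=d=0$ and $p=s/(2L)$. In particular, $b$ is fast.

If $z_0,\dots,z_{i-1}$ are non-positive from some later time on, then $\dot z_i\le Lz_i^--\mu_iz_i$ from then on. So once $z_i$ is non-positive, it stays so. By induction on $i$, either $s$ is eventually zero and we are done, or there is an $i$ such that eventually $z_0,\dots,z_{i-1}\le0$ and $u:=z_i>0$. In the second case, shift time so that all of this holds for $t\ge0$. Then

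$$\dot u=-\mu_iu-\frac{p}{\mu_i},\qquad\text{and hence}\qquad-\dot u\ge\frac{s}{2L\mu_i}.\tag{3}$$

Write $\hat u(\lambda):=\int_0^\infty e^{\lambda t}u(t)\,dt$. Since $u(t)\le u(0)e^{-\mu_it}$, we have $\hat u(\mu_i/2)<\infty$. We will show that, for every $\mu\in\{2\mu_i,4\mu_i,\dots,L\}$,

$$\hat u(\mu/4)<\infty\ \Longrightarrow\ \hat u(\mu/2)<\infty.\tag{4}$$

Induction then gives $\hat u(L/2)<\infty$; if $\mu_i=L$, no step is needed. By (3) and integration by parts,

$$\int_0^\infty e^{Lt/2}s(t)\,dt\le2L\mu_i\Bigl(u(0)+\frac L2\,\hat u(L/2)\Bigr)<\infty,$$

as required.

To prove (4), fix such a $\mu$; note that $J\ge1$ in this case. Let $y_1,\dots,y_m$ be the consecutive coordinates $z_j$ with $\mu_j=\mu$, and let $y_0:=u$. All of $y_1,\dots,y_m$ come after $z_i$, so (1) gives

$$\dot y_l\ge\mu(y_{l-1}-y_l)-p/\mu\qquad(1\le l\le m).$$

Put $\zeta_l:=y_l-(\mu_i/\mu)u$. By (3), the terms with $p$ cancel, and

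$$\dot\zeta_l\ge\mu(\zeta_{l-1}-\zeta_l)\quad(1\le l\le m),\qquad\zeta_0\ge u/2.$$

Let $k(t):=\mu^mt^{m-1}e^{-\mu t}/(m-1)!$, and let $*$ denote convolution on $[0,\infty)$. Applying variation of constants $m$ times, we find a constant $C$ such that

$$s\ge y_m\ge\zeta_m\ge\tfrac12\,k*u-C(1+t)^me^{-\mu t}.$$

Together with (3), this gives, for a constant $C'$,

$$\frac{k*u}{4L\mu_i}\le-\dot u+C'(1+t)^me^{-\mu t}.\tag{5}$$

For $T>0$, consider the weight $\omega(t):=\exp\bigl(\frac\mu4t+\frac\mu4\min\{t,T\}\bigr)$. By the hypothesis of (4), $I_T:=\int_0^\infty\omega u$ is finite. Since $\omega(t+\tau)\ge e^{\mu\tau/4}\omega(t)$,

$$\int_0^\infty\omega\,(k*u)\ge I_T\int_0^\infty e^{\mu\tau/4}k(\tau)\,d\tau=(4/3)^mI_T.$$

Since $\dot\omega\le\frac\mu2\omega$ and $u>0$, integration by parts gives $\int_0^\infty\omega\,(-\dot u)\le u(0)+\frac\mu2I_T$. Finally, $\omega(t)\le e^{\mu t/2}$. Multiplying (5) by $\omega$ and integrating therefore yields

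$$\Bigl(\frac{(4/3)^m}{4L\mu_i}-\frac\mu2\Bigr)I_T\le C'',$$

where $C''$ does not depend on $T$. The coefficient on the left is positive, because

$$2L\mu_i\mu\le L^3=8^J<(4/3)^{8J}=(4/3)^m.$$

Letting $T\to\infty$ proves (4) by monotone convergence. ∎

**Proof of Proposition 6.** (1) By Lemma 12, $b$, $s$ and all negative parts are bounded. The padding coordinates decay at rate $L$.

(2) Let $\eta$ be a solution from Proposition 5 that stays in $G$. Take $w\equiv1$ and $r(t):=\eta(\epsilon t)$, and let all other coordinates be zero. Then $s=p=d=0$, and (P3) shows that this solves (1).

(3) By Lemmas 13 and 14, $s$ and $b$ are fast. Lemma 12(3) then shows that all negative parts are fast, and the padding coordinates are fast as well. Hence so is $\|\xi\|$. ∎

### B.3 The rate operator

By an *upper expectation* we mean here a maximum of the expectations under finitely many rational probability mass functions on $\mathcal X$. This class is closed under maxima and rational convex combinations.

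**Lemma 15.** *Given homogeneous piecewise linear functions $\theta_x(\xi)$ for $x\ne o$, one can compute a rational $\epsilon\in(0,1]$ and upper expectations $\overline E_x$, $x\in\mathcal X$, such that $\overline E_x(f)-\overline E_o(f)=\epsilon\,\theta_x(\xi)$ for all $f$ and all $x\ne o$.*

**Proof.** Every homogeneous piecewise linear function is a difference $g-h$ of two maxima of finitely many rational linear forms. This follows by induction on its expression, using

$$\max\{g_1-h_1,\,g_2-h_2\}=\max\{g_1+h_2,\,g_2+h_1\}-(h_1+h_2).$$

By taking the sum of all the subtracted terms, we can write $\theta_x=g_x-g_o$ with one common $g_o$.

After the substitution $\xi_x=f(x)-f(o)$, every linear form that occurs has coefficients that sum to zero. Choose $\epsilon\in(0,1]$ so that $\epsilon$ times any coefficient is at most $1/n$ in absolute value. Then $\overline E_x(f):=\frac1n\sum_yf(y)+\epsilon g_x(\xi)$ is an upper expectation for every $x\in\mathcal X$. ∎

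**Proof of Proposition 7.** We identify each coordinate with its state, and split $\Theta_x$ into three parts.

*The terms with large rates.* Let $F_x(f)$ collect the terms

$$L\xi_x^-,\qquad\mu_i\bigl(\max\{0,z_0,\dots,z_{i-1}\}-z_i\bigr),\qquad-z_0,\qquad-Lv$$

that occur in $\Theta_x$, and let $F_o:=0$. Each of these already has the form of a component of an upper transition rate operator. The first is a jump to $o$ at a rate chosen from $\{0,L\}$. The second is a jump at rate $\mu_i$ to a state chosen from $o,z_0,\dots,z_{i-1}$. The last two are jumps to $o$ at rates $1$ and $L$.

*The terms that depend on $M$.* Apply Lemma 15 with $\theta_{r_k}:=U_k$, $\theta_{z_0}:=d$ and $\theta_x:=0$ otherwise. This determines $\epsilon$ and the $\overline E_x$.

*The remaining terms.* The following functions of $f$ are upper expectations:

$$\mathsf O:=f(o),\quad\mathsf S:=\mathsf O+s,\quad\mathsf B:=\mathsf O+b,\quad\mathsf W:=\max\{\mathsf S,\mathsf B\},\quad\mathsf P:=\max\Bigl\{\tfrac1{2L}\mathsf S+\bigl(1-\tfrac1{2L}\bigr)\mathsf O,\ \mathsf B\Bigr\}.$$

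They satisfy $s=\mathsf S-\mathsf O$, $p=\mathsf P-\mathsf B$ and $\min\{s,b\}=\mathsf S+\mathsf B-\mathsf W-\mathsf O$. Let $H:=\mathsf S+\mathsf P+\mathsf W+\mathsf O$. Define $H_x:=H$ for $o$ and for the padding states, and

$$
\begin{aligned}
H_w=H_{r_k}&:=H-s&&=\mathsf P+\mathsf W+2\mathsf O,\\
H_{z_0}&:=H-p+\min\{s,b\}&&=2\mathsf S+2\mathsf B,\\
H_{z_i}&:=H-p/\mu_i&&=\mathsf S+(1-1/\mu_i)\mathsf P+\mathsf B/\mu_i+\mathsf W+\mathsf O\qquad(i\ge1).
\end{aligned}
$$

Every $H_x$ is four times an upper expectation.

Now set

$$[\overline Qf](x):=F_x(f)+\bigl(H_x(f)-4f(x)\bigr)+\bigl(\overline E_x(f)-f(x)\bigr).$$

Each of the three terms is a maximum of $\sum_{y\ne x}q(y)(f(y)-f(x))$ over finitely many non-negative rational vectors $q$, and hence so is their sum. The conjugate $\underline Q$ is therefore finitely generated, and its lists can be computed. Subtracting the component at $o$ gives

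$$[\overline Qf](x)-[\overline Qf](o)=F_x+(H_x-H)+\epsilon\theta_x-5\xi_x=\Theta_x(\xi)-5\xi_x.\qquad∎$$

## Appendix C. Proofs for Section 5

**Proof of Proposition 8.** Fix $0\le f\le1$, and let $A:=\{x:f(x)>\frac12\}$. Then $2f-1\le\mathbb I_A\le2f$, and so $2\underline Tf-1\le\underline T\,\mathbb I_A\le2\underline Tf$. It follows that $\|\underline T\,\mathbb I_A\|_v\ge2\|\underline Tf\|_v-1$. Now maximise over $f$. ∎

**Proof of Proposition 9.** For $h>0$, let $\Delta_h(f):=\|\underline T_hf\|_v-\|\underline T_{2h}f\|_v\ge0$. Consider the $8\cdot17^n$ time scales $h=2^{-j}\tau$ with $1\le j\le8\cdot17^n$. Call $h$ *bad* if $\Delta_h(f)>\frac14$ for some $0\le f\le1$.

Every such $f$ has a neighbour $g$ in the grid $\{0,\frac1{16},\dots,1\}^{\mathcal X}$ with $\|f-g\|_v\le\frac1{16}$. By non-expansiveness, a bad scale has $\Delta_h(g)>\frac18$ for some grid point $g$. For fixed $g$, the sum of $\Delta_h(g)$ over our scales telescopes and is at most one. Each grid point thus accounts for at most seven bad scales. Hence some scale $h$ is not bad, and by homogeneity $\Delta_h(f)\le\frac14\|f\|_v$ for all $f$.

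Since $h\le\tau$, there is a function $0\le f\le1$ with $\|\underline T_hf\|_v\ge\frac12$. The numbers $a_k:=\|\underline T_{kh}f\|_v$ satisfy $a_1\ge a_0/2$ and

$$a_{k+2}=a_{k+1}-\Delta_h(\underline T_{kh}f)\ge a_{k+1}-a_k/4.$$

By induction, $a_{k+1}\ge a_k/2$ for all $k$. Hence $\rho(\underline T_{kh})\ge2^{-k}$, and $\gamma(\underline Q)\le(\ln2)/h\le2^{8\cdot17^n}/\tau$. ∎

**Proof of Theorem 10.** The operator norm is $\|\underline Q\|=2\max_x|[\underline Q\mathbb I_{\{x\}}](x)|$ (Erreygers and De Bock, 2017, Proposition 4). It is rational, and it is positive by ergodicity. Since $\|\underline T_t\mathbb I_A-\mathbb I_A\|\le t\|\underline Q\|$, we have $\underline\rho(\underline T_{t_0})\ge\frac12$. The method terminates because $\underline\rho(\underline T_t)\to0$.

At the final value of $t$, we have $\underline\rho(\underline T_t)\le\frac34$ and $\underline\rho(\underline T_{t/2})\ge\frac12$. By Proposition 8, the first inequality gives $\rho(\underline T_t)\le\frac78$. Hence $\gamma(\underline Q)\ge\ln(8/7)/t\ge1/(8t)$. By Proposition 9, the second inequality gives

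$$\gamma(\underline Q)\le\frac{2\cdot2^{8\cdot17^n}}{t}=2^{8\cdot17^n+4}\cdot\frac1{8t}.\qquad∎$$
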